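# Efficient Wavelet-based Estimation of the Hurst Parameters of Fractional Brownian Sheet from Discrete Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Ding proved that wavelet least squares estimators of the Hurst parameters of a continuously observed fractional Brownian sheet are asymptotically normal. We treat a sheet sampled on an arbitrary rectangular grid, with additive Gaussian noise whose level may be zero, known or unknown. We construct an estimator that attains the Cramér–Rao bound up to a relative error $O(M^{-1/2})$ and satisfies a Berry–Esseen bound of the same order. Here $M$ is the number of grid points in an explicit hyperbolic cross. The constants do not depend on the shape of the grid, its mesh or the noise level. The optimal rate for every Hurst parameter is exactly $M^{-1/2}$, and uniformly consistent estimation is impossible when $M$ stays bounded.

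## I. Introduction

Textures and volume images often have different roughness along different axes. The fractional Brownian sheet (fBs) [2] models this with one Hurst parameter per axis. In practice these parameters must be estimated from finitely many pixels, usually recorded with error.

Wu and Ding [1] regress the logarithms of wavelet energies on a fixed set of octaves. Their main theorem [1, Theorem 4] gives asymptotic normality when the sheet is observed continuously, without noise, and one side of the rectangle tends to infinity. It gives no error bound for the normal approximation, and optimality is considered only within their least squares class. It does not cover sampled data, on which their simulations show a bias of about $-0.03$ at $H_i=0.3$.

They later compared least squares with a wavelet likelihood method [3]. Limit theorems for variations of noiseless sheets and separable fields, some with rates, appear in [4]–[6]. Separable fractional autoregressions are treated in [7]. In dimension one, efficiency without noise is studied in [8], the optimal rate in noise is found in [9], [10], and efficiency in noise is proved in [11]. The recent efficiency theory for Gaussian fields in [12] excludes separable models and direction-dependent smoothness. To our knowledge, even the optimal rate for a noisy sheet was unknown for $d\ge2$.

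The purpose of this paper is to give one theorem for all grids and all noise levels. It replaces continuous observation by discrete noisy observation, the limit law by a finite-sample bound, and optimality among regressions by optimality among all estimators. The estimator differs from that of [1], and can be computed from the data assumed there.

Several ingredients are borrowed. Dilated filters come from [13], [14]. Differences of quadratic variations are used to cancel a nuisance term in [15]. The data-driven choice of octave follows the idea of [9]. Improving a pilot estimator by scoring is Le Cam's method, used also in [11], [12]. Hyperbolic crosses are classical in tensor product approximation [16]. The main new step is a two-sided estimate of the Fisher information, with matching derivative bounds, that is uniform over all designs.

Section II collects the tools. Section III defines the estimator, proves the main result (Theorem 3) and establishes optimality (Theorem 4). Section IV computes explicit rates, and Section V concludes.

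## II. Preliminaries

**Definition 1.** The fBs with parameter $H\in(0,1)^d$ is the centered Gaussian field with $\mathbb EB^H(x)B^H(y)=\prod_i r_{H_i}(x_i,y_i)$, where
$$r_h(x,y)=\tfrac12\big(|x|^{2h}+|y|^{2h}-|x-y|^{2h}\big)=c_h\int_{\mathbb R}\frac{(e^{\mathrm ix\omega}-1)(e^{-\mathrm iy\omega}-1)}{|\omega|^{2h+1}}\,d\omega. \tag{1}$$
The constant $c_h$ is positive and continuous in $h\in(0,1)$.

Let $n_i\ge2$, $n=\prod n_i$ and $\mathbb G=\prod\{1,\dots,n_i\}$. We observe
$$Y_k=\sigma B^H(k_1T_1/n_1,\dots,k_dT_d/n_d)+\tau\xi_k,\qquad k\in\mathbb G .$$
The $\xi_k$ are independent standard normal variables, independent of $B^H$. The scale $\sigma>0$ is unknown, $T_i>0$, and $\tau\ge0$.

We fix $\eta\in(0,1/2)$ and assume $H\in[\eta,1-\eta]^d$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$, $\asymp$, $O(\cdot)$ depend only on $d$ and $\eta$. When $H$ is perturbed, we use the same estimates with $\eta/4$ in place of $\eta$. Symmetric matrices are compared as quadratic forms. We write $\|A\|_q$ for the Schatten norm and $\|A\|_\infty$ for the operator norm.

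Put $\log k=(\log k_i)_i$ and
$$\alpha_i=2H_i+1,\quad k^\alpha=\prod k_i^{\alpha_i},\quad t=\tau^2,\quad e^\beta=n\sigma^2\prod c_{H_i}T_i^{2H_i},\quad \lambda_k=e^\beta k^{-\alpha}.$$
The parameter is $\theta=(\beta,H)$ if $\tau$ is known and $\theta=(\beta,H,t)$ otherwise. We treat both cases together. The covariance matrix of $Y$ is $\Gamma=K+tI$, where
$$K=n^{-1}e^\beta\bigotimes_i\Big(c_{H_i}^{-1}\,r_{H_i}(k/n_i,l/n_i)\Big)_{k,l\le n_i}.$$
By (1), for each $z\in\mathbb R^{\mathbb G}$ there is a positive measure $m_z$, independent of $\theta$, such that
$$z'Kz=\int_{\mathbb R^d}\exp\Big(\beta-2\sum_iH_i\log|\omega_i|\Big)\,m_z(d\omega). \tag{2}$$
The Fisher information $\mathcal I=\mathcal I(\theta)$ is given by $u'\mathcal Iu=\frac12\|\Gamma^{-1/2}(\partial_u\Gamma)\Gamma^{-1/2}\|_2^2$.

The first lemma is standard [17, Chapters 5 and 6].

**Lemma 1.** *Let $\zeta$ be a standard Gaussian vector. On polynomials in $\zeta$ of bounded degree, the $L^p$ norms, $1\le p<\infty$, are equivalent, with constants depending only on $p$ and the degree. For symmetric $A$, the variable $\zeta'A\zeta$ has variance $2\|A\|_2^2$, and*
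$$\mathbb P\big(|\zeta'A\zeta-\operatorname{tr}A|>x\|A\|_2\big)\le Ce^{-cx}.$$

**Lemma 2.** *If $X$ has a log-concave density on $\mathbb R$ and $\mathbb P(|X|\le a)\ge b>0$, then $\mathbb Ee^{c|X|}\le C$, with $c,C>0$ depending only on $a,b$.*

*Proof.* Let $s$ be the standard deviation of $X$. By [18, Section 5], the density is at most $1/s$ and $\mathbb P(|X-\mathbb EX|>xs)\le e^{1-x}$. The first fact gives $s\le2a/b$, and Chebyshev's inequality gives $|\mathbb EX|\le a+s/\sqrt b$. The tail bound then proves the claim. ∎

**Lemma 3.** *In an orthonormal basis that does not depend on $\theta$, we have $K\asymp\operatorname{diag}(\lambda_k)_{k\in\mathbb G}$.*

*Proof.* Inequalities between positive matrices are preserved by tensor products, so take $d=1$. For $z\in\mathbb R^n$ put
$$\|z\|_H^2=\sum z_kz_l\,r_H(k,l),\qquad b_k=\sum_{l\ge k}z_l,\qquad \hat b(\omega)=\sum_{k=1}^n b_ke^{\mathrm ik\omega}.$$
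Then $z'Kz\asymp e^\beta n^{-\alpha}\|z\|_H^2$. Folding the integral (1) onto $[-\pi,\pi]$ gives
$$\|z\|_H^2\asymp\int_0^\pi|\hat b(\omega)|^2\omega^{\gamma}\,d\omega,\qquad\gamma=2-\alpha,\quad|\gamma|\le1-2\eta. \tag{3}$$

Let $\omega_m=(2m-1)\pi/(2n+1)\asymp m/n$ for $1\le m\le n$. Consider the orthonormal sine and cosine bases
$$s_m(k)=\frac{2\sin k\omega_m}{\sqrt{2n+1}},\qquad g_m(k)=\frac{2\cos((k-\frac12)\omega_m)}{\sqrt{2n+1}}.$$
Summing the sines shows that $b=\sum x_mg_m$ with $x_m=\langle z,s_m\rangle/(2\sin(\omega_m/2))$. The map $Ux=\pi^{-1/2}\sum x_m\hat g_m$ is an isometry of $\mathbb R^n$ into $L^2(0,\pi)$. It suffices to prove
$$\|\omega^{\gamma/2}Ux\|^2\asymp\sum\omega_m^\gamma x_m^2. \tag{4}$$

Let $E_j=(2^{-j-1}\pi,2^{-j}\pi]$, and let $x^{(j)}$ be the part of $x$ with $\omega_m\in E_j$. It has $O(n2^{-j})$ entries. Geometric summation gives $|\hat g_m(\omega)|\lesssim n^{-1/2}|\omega-\omega_m|^{-1}$ on $(0,\pi)$. For $|j-l|\ge2$, the Cauchy–Schwarz inequality therefore yields
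$$\|1_{E_l}Ux^{(j)}\|^2\lesssim2^{-l}\cdot n2^{-j}\cdot n^{-1}4^{\min(j,l)}|x^{(j)}|^2=2^{-|j-l|}|x^{(j)}|^2.$$
For $|j-l|\le1$ the same bound holds because $U$ is an isometry. Hence
$$2^{-\gamma l/2}\|1_{E_l}Ux\|\lesssim\sum_j2^{-\eta|j-l|}\,2^{-\gamma j/2}|x^{(j)}|.$$
Young's inequality gives the upper bound in (4), for $\gamma$ and also for $-\gamma$. With $\tilde x_m=\omega_m^\gamma x_m$, it follows that
$$\sum\omega_m^\gamma x_m^2=\operatorname{Re}\langle Ux,U\tilde x\rangle\le\|\omega^{\gamma/2}Ux\|\,\|\omega^{-\gamma/2}U\tilde x\|\lesssim\|\omega^{\gamma/2}Ux\|\Big(\sum\omega_m^\gamma x_m^2\Big)^{1/2}.$$
This is the lower bound. ∎

For a random vector $X$ in $\mathbb R^d$, let $d_c(X)$ be the supremum of $|\mathbb P(X\in A)-N(0,I_d)(A)|$ over convex Borel sets $A$. The $\varepsilon$-neighborhood of the boundary of a convex set has standard Gaussian measure $O(\varepsilon)$ [20]. We use two further published results.

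**Theorem 1 (Nourdin, Peccati and Yang [19, Theorem 1.2]).** *Let $X_1,\dots,X_d$ be centered polynomials in a standard Gaussian vector, and let $\mathcal L$ be the Ornstein–Uhlenbeck generator. Then*
$$d_c(X)^2\le C_d\sum_{a,b}\mathbb E\big(\langle\nabla X_a,-\nabla\mathcal L^{-1}X_b\rangle-1_{a=b}\big)^2.$$

**Theorem 2 (van Trees inequality [21], with the squared cosine prior).** *In a smooth nondegenerate Gaussian family indexed by $s\in[-r,r]$, with Fisher information at most $I_0$, every estimator of $s$ has maximal mean square error at least $(I_0+\pi^2/r^2)^{-1}$.*

## III. Wavelet-based estimator

### A. Wavelet coefficients of the sampled sheet

If $n_i\ge16$, put $q_i=\lfloor\log_2(n_i/16)\rfloor$. Let $0\le j\le q_i$, $0\le l<2^j$ and $p=2^{q_i-j}$. The vector $\psi_{j,l}$ is supported on $\{4pl+1,\dots,4p(l+1)\}$, and takes the values $(1,-1,-1,1)/(2\sqrt p)$ on the four quarters of this set. It has two vanishing moments. These vectors are orthonormal, being normalized differences of disjoint pairs of Haar vectors.

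If $n_i<16$, put $q_i=0$ and let $\psi_{0,0}$ be the unit mass at $1$.

For each octave $J=(j_i)$ with $0\le j_i\le q_i$, tensor products give $2^{|J|}$ wavelets $\psi_{J,L}$, where $|J|=\sum j_i$. The finest octave $Q=(q_i)$ satisfies $2^{|Q|}\asymp n$.

Label the axes so that $n_1=\max n_i$. We assume $n_1\ge16$, which holds when $n>15^d$. Let $e_i$ be the coordinate vectors. For $\delta\in\{0,e_1,\dots,e_d,2e_1\}$ define
$$W_\delta(J,L)=\sum_k\psi_{J,L}(k)\,Y_{(2^{\delta_1}k_1,\dots,2^{\delta_d}k_d)},\qquad S_\delta(J)=2^{-|J|}\sum_LW_\delta(J,L)^2.$$
All the indices used lie in $\mathbb G$.

**Proposition 1.** *Let $V_J=V_J(\beta,H)=\psi_{J,L}'K\psi_{J,L}$.*

*(i) $V_J$ does not depend on $L$, and $\mathbb EW_\delta(J,L)^2=4^{\delta\cdot H}V_J+t$.*

*(ii) $\log V_J=\beta-(\alpha\cdot J)\log2+g_J(H)$, where $|g_J|+|\nabla g_J|\le C$.*

*(iii) For each $\delta$, the covariance matrix of the whole family $\{(V_J+t)^{-1/2}W_\delta(J,L)\}_{J,L}$ has operator norm at most $C$.*

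*Proof.* Translations occur only along axes where the wavelet sums to zero, so stationarity of increments shows that $V_J$ does not depend on $L$. By self-similarity, the dilation $\delta$ multiplies the signal covariance by $4^{\delta\cdot H}$. By orthonormality, the noise covariance of the coefficients is $tI$. This proves (i).

Consider one axis with $n_i\ge16$, and put $[z]_\gamma^2=\int_0^\pi|\hat z|^2\omega^{-\gamma}d\omega$. If $z$ sums to zero, (3) reads $\|z\|_H\asymp[z]_\alpha$. Let $z_j=\sum_lx_{j,l}\psi_{j,l}$ and $p_j=2^{q_i-j}$.

The first and second cumulative sums of $\psi_{j,l}$ vanish outside its support. Their norms are $\asymp p_j$ and $\lesssim p_j^2$, respectively. Thus the convex function
$$\gamma\mapsto\log\big([z_j]_\gamma\,p_j^{-\gamma/2}/|x_j|\big)$$
is bounded above at $0$ and $4$, and bounded below at $2$. It is therefore bounded on $[0,4]$, that is, $[z_j]_\gamma\asymp p_j^{\gamma/2}|x_j|$.

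For $j\le j'$ we obtain
$$\int_0^\pi|\hat z_j\hat z_{j'}|\,\omega^{-\alpha}d\omega\le[z_j]_{\alpha-1}[z_{j'}]_{\alpha+1}\lesssim2^{-(j'-j)/2}(p_jp_{j'})^{\alpha/2}|x_j||x_{j'}|.$$
Consequently
$$\Big\|\sum_jz_j\Big\|_H^2\lesssim\sum_j(n_i2^{-j})^\alpha|x_j|^2,\qquad\|\psi_{j,l}\|_H^2\asymp(n_i2^{-j})^\alpha.$$
Both statements are trivial when $n_i<16$. Taking tensor products proves (iii) and the bound on $g_J$.

By (2), $g_J$ is convex. It is bounded on a slightly larger cube, so its gradient is bounded. ∎

**Remark 1.** The scaling law in (i) is exact on the grid, and the noise term is the same for every $\delta$. Thus no discretization error enters, and differences remove the noise level.

### B. Estimation of the Hurst parameter and its asymptotic behavior

Among the octaves $J\ne0$ that satisfy
$$S_{e_1}(J)\ge(1+1/|J|)\,S_0(J), \tag{5}$$
let $\hat J$ maximize $|J|$, with ties broken lexicographically. Write $S_\delta=S_\delta(\hat J)$ and define
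$$4^{\tilde H_1}=\frac{S_{2e_1}-S_{e_1}}{S_{e_1}-S_0},\qquad\tilde V=\frac{S_{e_1}-S_0}{4^{\tilde H_1}-1},\qquad4^{\tilde H_i}=1+\frac{S_{e_i}-S_0}{\tilde V}. \tag{6}$$
Let $\tilde\beta$ solve $V_{\hat J}(\tilde\beta,\tilde H)=\tilde V$. If $\tau$ is unknown, put
$$\tilde t=S_0(Q)-\frac{S_{e_1}(Q)-S_0(Q)}{4^{\tilde H_1}-1}. \tag{7}$$

These values form the pilot estimator $\theta_0$. With $s(\cdot)$ the gradient of the log-likelihood, take two scoring steps:
$$\theta_{m+1}=\theta_m+\mathcal I(\theta_m)^{-1}s(\theta_m),\qquad m=0,1.$$
Negative values of $t$ are allowed in this computation as long as $\Gamma$ is positive definite.

The **two-step estimator** $\hat H$ is the $H$-component of $\theta_2$, projected onto $[0,1]^d$. Let $\Sigma=\Sigma(\theta)$ be the $H$-block of $\mathcal I(\theta)^{-1}$. This is the exact Cramér–Rao matrix for $H$ based on all the data. Put $\hat\Sigma=\Sigma(\theta_2)$. If any operation is undefined, set $\hat H=(\frac12,\dots,\frac12)$ and $\hat\Sigma=I$. The construction does not use $\eta$.

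**Definition 2.** The signal-to-noise ratio, the hyperbolic cross and the effective sample size are
$$\rho=\frac{n\sigma^2\prod T_i^{2H_i}}{\tau^2}\in(0,\infty],\qquad\Lambda=\Big\{k\in\mathbb G:\prod_ik_i^{2H_i+1}\le\rho\Big\},\qquad M=\#\Lambda.$$
Let $\Omega$ be the covariance matrix of $\log k$ when $k$ is uniform on $\Lambda$.

**Theorem 3.** *There are constants $M_0$ and $C$, depending only on $d$ and $\eta$, such that the following holds whenever $M\ge M_0$, whether $\tau$ is known or unknown.*

*(i) The normal approximation satisfies*
$$d_c\big(\Sigma^{-1/2}(\hat H-H)\big)\le CM^{-1/2},$$
$$\sup_x\Big|\mathbb P\big((\hat H-H)'\hat\Sigma^{-1}(\hat H-H)\le x\big)-\mathbb P(\chi_d^2\le x)\Big|\le CM^{-1/2}.$$

*(ii) The bias satisfies $|\mathbb E\hat H-H|\le C/M$, and for every $a\in\mathbb R^d$,*
$$\mathbb E\big(a\cdot(\hat H-H)\big)^2=\big(1+O(M^{-1/2})\big)\,a'\Sigma a.$$

*(iii) $\Sigma\asymp M^{-1}(I+\Omega)^{-1}$, and $\Sigma_{ii}\asymp1/M$ for every $i$.*

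**Remark 2.** If $\tau=0$, then $M=n$. The theorem then applies as soon as the number of pixels is large, even if all sides but one contain only two points. This includes the regime $T_c\to\infty$ of [1], sampled at any fixed mesh.

**Remark 3.** The set $\Lambda$ is closed under decreasing coordinates, so $\prod k_i\le M$ on $\Lambda$. A minimal point of $\mathbb G\setminus\Lambda$, if there is one, has $\prod k_i\le M+1$. Also $k_i\le\rho$ on $\Lambda$. Hence
$$\min(n,\rho^{1/3}-1)\le M\le\min(n,\rho^d). \tag{8}$$
Thus $M\to\infty$ exactly when $n\to\infty$ and $\rho\to\infty$, however slowly.

### C. Proof of Theorem 3

Throughout, $M$ is sufficiently large. Put
$$\nu=t+\min_k\lambda_k,\qquad w_k=\frac{\lambda_k}{\lambda_k+t}\asymp\min(1,\rho k^{-\alpha}).$$
For a direction $u=(u_\beta,u_H,u_t)$, with $u_t=0$ when $\tau$ is known, define
$$f_u(y)=u_\beta-2u_H\cdot y,\qquad\|u\|_*^2=|u_H|^2+\frac1M\sum_{k\in\Lambda}f_u(\log k)^2+\frac{n\,u_t^2}{M\nu^2}.$$
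Replacing $\theta$ by $\theta+u$ multiplies $\lambda_k$ by $e^{f_u(\log k)}$. We begin with the geometry of $\Lambda$.

**Lemma 4.** *If $\|u\|_*\le c$, then $\sum_{k\in\mathbb G}w_k^2e^{|f_u(\log k)|}\lesssim M$. Moreover $\mathbf 1'\Omega\mathbf 1\lesssim1$, where $\mathbf 1=(1,\dots,1)'$.*

*Proof.* If $\rho=\infty$, replace it by a finite number exceeding every $k^\alpha$. By (8), $\ell=\log\rho\ge1$.

Let $\mu(dy)=e^{\mathbf 1\cdot y}dy$. The cells $\prod[\log k_i,\log(k_i+1))$, $k\in\mathbb G$, have $\mu$-measure one and sides shorter than one. They tile a box $\mathbb B$. Let $\mathcal P_s=\{y\in\mathbb B:\alpha\cdot y\le s\}$, and let $\Lambda^*$ be the union of the cells of $\Lambda$. Then
$$\mathcal P_\ell\subset\Lambda^*\subset\mathcal P_{\ell+3d}. \tag{9}$$
For $h\ge0$, the map $y\mapsto\ell y/(\ell+h)$ sends $\mathcal P_{\ell+h}$ into $\mathcal P_\ell$. It lowers $\mathbf 1\cdot y$ by at most $h$, because $\alpha_i\ge1$. Therefore
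$$\mu(\mathcal P_{\ell+h})\le(1+h)^de^h\mu(\mathcal P_\ell). \tag{10}$$
It follows that $\mu(\mathcal P_\ell)\asymp M$, and that the measure $e^{-2(\alpha\cdot y-\ell)_+}\mu(dy)$ on $\mathbb B$ has mass $\asymp M$.

Normalize this measure to a probability. It is log-concave, and so are its affine images. Suppose $\|u\|_*\le1$. Then $\int_{\mathcal P_\ell}f_u^2\,d\mu\lesssim M$, so the event $|f_u|\le C$ has probability at least $c$. Lemma 2 bounds the expectation of $e^{c|f_u|}$; if $f_u$ is constant, this bound is trivial. On the cell of $k$ we have $e^{-2(\alpha\cdot y-\ell)_+}\asymp w_k^2$ and $f_u(y)=f_u(\log k)+O(1)$. Rescaling $u$ proves the first claim.

Next let $y^*$ maximize $\mathbf 1\cdot y$ on the closure $\mathcal P$ of $\mathcal P_{\ell+3d}$. The map $y\mapsto(y+y^*)/2$ sends $\mathcal P$ into itself, so
$$\int_{\mathcal P}e^{\mathbf 1\cdot(y^*-y)/2}\,\mu(dy)\le2^d\mu(\mathcal P)\lesssim M.$$
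Hence $\sum_\Lambda(\mathbf 1\cdot y^*-\mathbf 1\cdot\log k)^2\lesssim M$, which gives the second claim. ∎

**Lemma 5.** *Let $1\le r\le4$, $2\le q\le8$ and $\|v\|_*\le c$. With $\Gamma=\Gamma(\theta)$,*
$$\big\|\Gamma^{-1/2}\,\partial_{u_1}\cdots\partial_{u_r}\Gamma(\theta+v)\,\Gamma^{-1/2}\big\|_q\lesssim M^{1/q}\prod_j\|u_j\|_*.$$

*Proof.* By polarization and scaling, assume $u_1=\dots=u_r=u$ with $\|u\|_*$ a small constant. Work in the basis of Lemma 3, where $\Gamma\asymp D=\operatorname{diag}(\lambda_k+t)$.

The noise contributes only when $r=1$. Its contribution is
$$\|u_t\Gamma^{-1}\|_q\lesssim n^{1/q}|u_t|/\nu\le n^{1/q}(M/n)^{1/2}\le M^{1/q}.$$

For the signal, (2), the inequality $|x|^r\le r!\,(e^x+e^{-x})$ and Lemma 3 give
$$\pm\partial_u^rK(\theta+v)\le r!\,\big(K(\theta+v+u)+K(\theta+v-u)\big)\lesssim\operatorname{diag}\Big(\lambda_k\sum_\pm e^{f_{v\pm u}(\log k)}\Big).$$
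If $-B\le A\le B$, then $\|A\|_q\le\|B\|_q$, as one sees by comparing diagonal entries in an eigenbasis of $A$. Also $\|\Gamma^{-1/2}D^{1/2}\|_\infty\lesssim1$. The $q$th power of the signal contribution is therefore at most
$$C\sum_\pm\sum_kw_k^q\,e^{qf_{v\pm u}(\log k)}.$$
Since $w_k^q\le w_k^2$, Lemma 4 bounds this by $CM$. ∎

For $k\in\Lambda$, define an octave $J(k)$ by $j_i=\min(q_i,\lfloor\log_2k_i\rfloor)$. Then
$$2^{j_i}\le k_i<32\cdot2^{j_i},\qquad V_{J(k)}\gtrsim t,\qquad\#\{k\in\Lambda:J(k)=J\}\lesssim2^{|J|}. \tag{11}$$

**Lemma 6.** *For all $u$, we have $u'\mathcal Iu\asymp M\|u\|_*^2$.*

*Proof.* The upper bound is Lemma 5 with $r=1$ and $q=2$.

For the lower bound, let $\Psi$ be the matrix that maps $Y$ to the normalized family in Proposition 1(iii). Since $\|\Psi\Gamma^{1/2}\|_\infty\lesssim1$, we have $\|\Psi(\partial_u\Gamma)\Psi'\|_2^2\lesssim u'\mathcal Iu$. Keeping only the diagonal entries gives
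$$\sum_{\delta,J}\frac{2^{|J|}\,m_{\delta,J}^2}{(V_J+t)^2}\lesssim u'\mathcal Iu,\qquad m_{\delta,J}=\partial_u\big(4^{\delta\cdot H}V_J+t\big). \tag{12}$$

Write $x_J=\partial_u\log V_J$, $a_i=4^{H_i}$ and $y=u_H\log4$. Direct calculation gives
$$m_{e_i,J}-m_{0,J}=V_J\big((a_i-1)x_J+a_iy_i\big),$$
$$m_{2e_1,J}-(1+a_1)m_{e_1,J}+a_1m_{0,J}=V_J\,a_1(a_1-1)y_1.$$
Solving in turn for $y_1$, $x_J$ and the other $y_i$ shows that
$$|x_J|+|u_H|\lesssim V_J^{-1}\sum_\delta|m_{\delta,J}|.$$
By Proposition 1(ii), $f_u(\log k)=x_{J(k)}+O(|u_H|)$. Now (11) and (12) yield
$$M|u_H|^2+\sum_\Lambda f_u(\log k)^2\lesssim u'\mathcal Iu. \tag{13}$$

Finally let $v=(0,0,u_t)$. By (13) and the upper bound, $(u-v)'\mathcal I(u-v)\lesssim u'\mathcal Iu$. Hence $v'\mathcal Iv\lesssim u'\mathcal Iu$. Apply (12) to $v$ and keep the term $J=Q$, for which $V_Q+t\asymp\nu$. This gives $nu_t^2/\nu^2\lesssim u'\mathcal Iu$. ∎

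**Lemma 7.** *With probability $1-O(M^{-4})$, the pilot estimator is defined and*
$$\|\theta_0-\theta\|_*\lesssim M^{-1/2}(\log M)^{5+d/2}.$$

*Proof.* By Remark 3, there are $O(\log^dM)$ octaves of the form $J(k)$. By (11), one of them, $J_*$, satisfies
$$M/\log^dM\lesssim2^{|J_*|}\le M,\qquad V_{J_*}\gtrsim t.$$

By Proposition 1(iii), $S_\delta(J)$ is a quadratic form in a standard Gaussian vector, whose matrix satisfies $\|A\|_2\lesssim2^{-|J|/2}(V_J+t)$. Lemma 1 gives, for all $\delta$,
$$|S_\delta(J)-\mathbb ES_\delta(J)|\le|J|^22^{-|J|/2}(V_J+t)\quad\text{whenever }|J|\ge|J_*|,$$
$$|S_\delta(Q)-\mathbb ES_\delta(Q)|\le n^{-1/2}\nu\log^2M,$$
outside an event of probability at most
$$C\sum_{m\ge|J_*|}m^de^{-cm^2}+Ce^{-c\log^2M}\lesssim M^{-4}.$$

Assume these inequalities hold. Since $\mathbb ES_{e_1}(J_*)\ge(1+c)\,\mathbb ES_0(J_*)$, the octave $J_*$ satisfies (5). Thus $m=|\hat J|\ge|J_*|$. With $V=V_{\hat J}$, condition (5) at $\hat J$ implies
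$$(4^{H_1}-1)V+2m^22^{-m/2}(V+t)\ge\frac{V+t}{2m}.$$
Hence $V+t\lesssim mV$, and
$$S_\delta=4^{\delta\cdot H}V+t+O(m^32^{-m/2}V).$$

The term $t$ cancels in (6), so $|\tilde H-H|+|\log(\tilde V/V)|\lesssim m^32^{-m/2}$. Proposition 1(ii) then gives $|\tilde\beta-\beta|\lesssim m^42^{-m/2}$. Both bounds are $O(M^{-1/2}(\log M)^{4+d/2})$. Since $|\log k|\le\log M$ on $\Lambda$, this controls the first two terms of the norm.

For the third term, (7) gives
$$|\tilde t-t|\lesssim n^{-1/2}\nu\log^2M+V_Q|\tilde H_1-H_1|.$$
Lemma 4 with $u=0$ gives $n(V_Q/\nu)^2\lesssim n\min_kw_k^2\lesssim M$. The claim follows. ∎

From now on, $\varepsilon=M^{-1/2}$, $R=M^{1/8}$ and $\zeta=\Gamma^{-1/2}Y$. We use local coordinates $h$, in which the parameter is $\theta+\mathcal I^{-1/2}h$. Put $h_m=\mathcal I^{1/2}(\theta_m-\theta)$ and $\Delta=\mathcal I^{-1/2}s(\theta)$. The vector $\Delta$ is centered and has identity covariance.

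**Lemma 8.** *There is a vector $\Xi$ of polynomials in $\zeta$ of degree at most four, with $\|\Xi\|_{L^2}\lesssim\varepsilon$, and an event $\mathcal G$ of probability $1-O(M^{-4})$ on which all steps are defined and*
$$h_2=\Delta+\Xi+O(\varepsilon).$$

*Proof.* Let $G(h)=\Gamma^{-1/2}\Gamma(\theta+\mathcal I^{-1/2}h)\Gamma^{-1/2}$. By Lemmas 5 and 6, for $|h|\le3R$,
$$\|\partial^rG(h)\|_q\lesssim\varepsilon^rM^{1/q}\qquad(1\le r\le4,\ 2\le q\le8). \tag{14}$$
In particular $\|G-I\|_\infty\le\|G-I\|_4\lesssim M^{-1/8}$. Thus $G$ is positive definite and $\|G^{-1}\|_\infty\le2$.

Put $A_a=G^{-1}(\partial_aG)G^{-1}$. A derivative of $A_a$ of order $r\le3$ is a sum of products of copies of $G^{-1}$ and of $m\le4$ derivatives of $G$, of total order $r+1$. Hölder's inequality with exponent $2m$ gives
$$\|\partial^rA_a\|_2\lesssim\varepsilon^{r+1}M^{1/2}=\varepsilon^r. \tag{15}$$

In local coordinates the score has components $\frac12\operatorname{tr}[A_a(\zeta\zeta'-G)]$, and the information is $F_{ab}(h)=\frac12\operatorname{tr}[A_a\partial_bG]$. By (14) and (15),
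$$F(0)=I,\qquad|\partial F|\lesssim\varepsilon,\qquad|\partial^2F|\lesssim\varepsilon^2. \tag{16}$$

Scoring commutes with affine changes of coordinates. Hence $h_{m+1}=\Phi(h_m)$, where $\Phi=F^{-1}(Z+b)$ and
$$Z_a(h)=\tfrac12\big(\zeta'A_a(h)\zeta-\operatorname{tr}A_a(h)\big),\qquad b_a(h)=\tfrac12\operatorname{tr}\big[A_a(h)\big(I-G(h)+\partial_hG(h)\big)\big].$$
Here $\partial_h$ is the derivative in the direction $h$, and $Z(0)=\Delta$. Taylor's formula gives, in the norm $\|\cdot\|_2$,
$$I-G(h)+\partial_hG(h)=\tfrac12\partial_h^2G(0)+O(\varepsilon^2|h|^3).$$
Thus $b(h)=\bar b(h)+O(\varepsilon^2|h|^3)$, where $\bar b$ is a deterministic homogeneous quadratic map with coefficients $O(\varepsilon)$.

Take $p=d+34$. Lemma 1 and (15) give $\|\partial^rZ(h)\|_{L^p}\lesssim\varepsilon^r$ for $r\le3$. The parameter has dimension at most $d+2$, so Sobolev's inequality on unit balls yields
$$\mathbb E\sup_{|h|\le2R}|\partial^2Z|^p\lesssim\int_{|h|\le3R}\mathbb E\big(|\partial^2Z|^p+|\partial^3Z|^p\big)\,dh\lesssim R^{d+2}\varepsilon^{2p}.$$
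Let $\dot Z$ be the Jacobian of $Z$ at $0$. Let $\mathcal G$ be the event that the pilot is defined and
$$|h_0|\le R,\qquad|\Delta|\le R,\qquad|\dot Z|\le\varepsilon R,\qquad\sup_{|h|\le2R}|\partial^2Z|\le\varepsilon^2R.$$
By Lemmas 6 and 7 and Markov's inequality, $\mathbb P(\mathcal G^c)\lesssim R^{-32}=M^{-4}$.

On $\mathcal G$, uniformly for $|h|\le2R$,
$$\Phi(h)=\Delta+\big[\dot Zh+\bar b(h)-\partial_hF(0)\Delta\big]+O(\varepsilon^2R^3).$$
The bracket is $O(\varepsilon R^2)$ and has Lipschitz constant $O(\varepsilon R)$ in $h$. Hence $h_1=\Delta+O(\varepsilon R^2)$ and $|h_1|\le2R$. Applying the expansion again gives
$$h_2=\Delta+\Xi+O(\varepsilon^2R^3),\qquad\Xi=\dot Z\Delta+\bar b(\Delta)-\partial_\Delta F(0)\Delta. \tag{17}$$
In particular $|h_2|\le2R$. Finally $\varepsilon^2R^3\le\varepsilon$, and Lemma 1 gives $\|\Xi\|_{L^2}\lesssim\varepsilon$. ∎

*Proof of Theorem 3.* We start with (iii). By the Schur complement formula and Lemma 6,
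$$a'\Sigma^{-1}a=\min_{u:\,u_H=a}u'\mathcal Iu\asymp M\big(|a|^2+a'\Omega a\big).$$
This gives the matrix estimate and $\Sigma_{ii}\lesssim1/M$. The Cauchy–Schwarz inequality and Lemma 4 give the reverse bound:
$$1=(e_i\cdot\mathbf 1)^2\le\Sigma_{ii}\,\mathbf 1'\Sigma^{-1}\mathbf 1\lesssim M\Sigma_{ii}.$$

For (i), let $E$ select the $H$-coordinates and put $\Pi=\Sigma^{-1/2}E\,\mathcal I^{-1/2}$. Then $\Pi\Pi'=I_d$. On $\mathcal G$ we have $\|\theta_2-\theta\|_*\lesssim\varepsilon R$, so the projection onto $[0,1]^d$ has no effect and $\Sigma^{-1/2}(\hat H-H)=\Pi h_2$.

We claim that $d_c(X)\lesssim\varepsilon$ for any vector $X$ such that
$$X=\Pi\Delta+\Xi_1+O(\varepsilon)\quad\text{on }\mathcal G, \tag{18}$$
where $\Xi_1$ is polynomial of degree at most four and $\|\Xi_1\|_{L^2}\lesssim\varepsilon$.

To see this, absorb $\mathbb E\Xi_1$ into the remainder and apply Theorem 1 to $\Pi\Delta+\Xi_1$. The components of $\Pi\Delta$ are $\frac12(\zeta'B_a\zeta-\operatorname{tr}B_a)$, where $\frac12\operatorname{tr}B_aB_b=1_{a=b}$ and, by (14), $\|B_a\|_4\lesssim\varepsilon^{1/2}$. They contribute $\frac12\zeta'B_aB_b\zeta$ to the inner product in Theorem 1. This variable has mean $1_{a=b}$ and standard deviation at most $\|B_a\|_4\|B_b\|_4\lesssim\varepsilon$.

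By Lemma 1, $|\nabla\Xi_1|$ and $|\nabla\mathcal L^{-1}\Xi_1|$ are $O(\varepsilon)$ in $L^4$, while $|\nabla\Delta|$ is $O(1)$ in $L^4$. The other terms of the inner product are therefore $O(\varepsilon)$ in $L^2$, and $d_c(\Pi\Delta+\Xi_1)\lesssim\varepsilon$. To account for the remainder in (18), compare a convex set with its inner and outer parallel sets at distance $C\varepsilon$, which are convex. This costs $O(\varepsilon)+\mathbb P(\mathcal G^c)$ and proves the claim.

Taking $\Xi_1=\Pi\Xi$ gives the first bound in (i). Next, (16) and (17) show that on $\mathcal G$,
$$\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}=\Pi F(h_2)^{-1}\Pi'=I-\Pi\,\partial_\Delta F(0)\,\Pi'+O(\varepsilon^2R^2).$$
The quadratic statistic in (i) equals $|X|^2$ with $X=(\Pi F(h_2)^{-1}\Pi')^{-1/2}\Pi h_2$. This vector satisfies (18) with
$$\Xi_1=\Pi\Xi+\tfrac12\Pi\,\partial_\Delta F(0)\,\Pi'\Pi\Delta.$$
Balls are convex, so the second bound follows.

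For (ii), part (iii) and Remark 3 give $\|\Sigma^{-1}\|_\infty\lesssim M\log^2M$. Since $\hat H$ is bounded and $\mathbb P(\mathcal G^c)\lesssim M^{-4}$, Lemmas 1 and 8 imply
$$\big\|\Sigma^{-1/2}(\hat H-H)-\Pi\Delta\big\|_{L^2}\lesssim\varepsilon.$$
The vector $\Pi\Delta$ is centered with identity covariance, and $\|\Sigma^{1/2}\|_\infty\lesssim\varepsilon$. Both assertions of (ii) follow. ∎

### D. Optimality of the two-step estimator

The Cramér–Rao inequality concerns unbiased estimators. The next theorem compares $\hat H$ with all estimators.

**Theorem 4.** *(i) Let $M\ge M_0$, $1\le r\le M^{1/8}$ and $\mathcal U=\{\theta+\mathcal I^{-1/2}h:|h|\le r\}$. Suppose that $t\ge0$ throughout $\mathcal U$. For every $a\in\mathbb R^d$, the minimax mean square error for $a\cdot H$ over $\mathcal U$, and the maximal mean square error of $a\cdot\hat H$ over $\mathcal U$, both equal*
$$\big(1+O(r^{-2})\big)\,a'\Sigma a.$$

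*(ii) Suppose that $M\le M_1$ at $\theta$. Let one coordinate $H_i$ vary within distance $r\le\eta/2$ of its value, with the other coordinates of $\theta$ fixed. Every estimator of $H_i$ has maximal mean square error at least $c(d,\eta,M_1)\,r^2$ on this segment.*

*Proof.* (i) We may assume $a\ne0$. Let $v$ be the unit vector along $\Pi'\Sigma^{1/2}a$. On the segment $h=sv$, $|s|\le r$, the quantity $a\cdot H$ changes by $s(a'\Sigma a)^{1/2}$. By (16), the information for $s$ is at most $1+C\varepsilon r$. Since $\varepsilon r\le r^{-2}$, Theorem 2 gives the lower bound.

For the upper bound, let $\theta+u\in\mathcal U$. Lemma 6 gives $\|u\|_*\lesssim\varepsilon r$. Hence $|u_t|\lesssim r\nu/\sqrt n$, and $|f_u(\log k)|\lesssim\varepsilon r\log M\lesssim1$ on $\Lambda$. So $\lambda_k(\theta+u)\gtrsim\nu\gtrsim t+u_t$ on $\Lambda$. Applying (9) and (10) at $\theta+u$ shows that $M(\theta+u)\gtrsim M$. By (16),
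$$a'\Sigma(\theta+u)a=(1+O(\varepsilon r))\,a'\Sigma a.$$
Now apply Theorem 3(ii) at $\theta+u$, enlarging $M_0$ if necessary.

(ii) By (8), either $n\le M_1$ or $\rho\le(M_1+1)^3$. In the second case, $w_k\lesssim\rho/\prod_jk_j$ along the whole segment. In both cases
$$\sum_kw_k^2\,k_i^{1/2}\le C(d,\eta,M_1).$$
The matrix comparison in the proof of Lemma 5, with $u=(0,\eta e_i/8,0)$, bounds the information for $H_i$ by a constant times this sum. Theorem 2 finishes the proof. ∎

**Remark 4.** The condition on $\mathcal U$ is automatic when $\tau$ is known, including $\tau=0$. For unknown $\tau$ it holds when $t\ge Cr\nu/\sqrt n$. Closer to the boundary $t=0$, the order $a'\Sigma a$ is still optimal, because Theorem 3(iii) gives the same order for known and unknown $\tau$.

## IV. Examples and discussion

In this section constants may also depend on the quantities held fixed.

*a) Growing domain.* Fix $H$, $\sigma$, $\tau>0$ and the meshes $T_i/n_i$. Then $\rho\asymp\prod n_i^{\alpha_i}$, so $\Lambda$ contains every $k$ with $k_1\le cn_1$. Thus $M\asymp n$ as $n\to\infty$, whichever sides grow.

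*b) Fixed domain.* Fix $H$, $T$, $\sigma$ and $\tau>0$, and let $n_1=\dots=n_d=m\to\infty$. The rate is given by a linear program. Put
$$\mathcal P=\{y\in[0,1]^d:\alpha\cdot y\le d\},\qquad\kappa=\max_{y\in\mathcal P}\mathbf 1\cdot y.$$
Let $\mathcal F$ be the face of maximizers and $f$ its dimension. Let $P$ be the orthogonal projection onto the linear space parallel to $\mathcal F$.

**Proposition 2.** *In this setting,*
$$M\asymp m^\kappa(\log m)^f,\qquad\Sigma\asymp\frac1M\Big(I-P+\frac{P}{\log^2m}\Big).$$

*Proof.* Put $s=\log m$. Since $\log\rho=ds+O(1)$, (9) gives $(s-C)\mathcal P\subset\Lambda^*\subset(s+C)\mathcal P$.

Writing $y\in\mathcal P$ as a convex combination of vertices shows that $\kappa-\mathbf 1\cdot y\ge c\operatorname{dist}(y,\mathcal F)$. Hence, for $s'=s+C$,
$$\int_{s'\mathcal P}\big(1+\operatorname{dist}(y,s'\mathcal F)^2\big)\,\mu(dy)\lesssim e^{\kappa s}s^f. \tag{19}$$

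In the other direction, $\Lambda^*$ contains $(s-C-1)\mathcal F+\mathcal P$. This set contains a rectangular box with $f$ sides of length $cs$ parallel to $\mathcal F$, and $d-f$ sides of length $c$. On that box $e^{\mathbf 1\cdot y}\asymp e^{\kappa s}$. Together with (19), this gives $M\asymp e^{\kappa s}s^f$.

Under $\mu/M$ on $\Lambda^*$, the variance of $a\cdot y$ is $\lesssim|a|^2+s^2|Pa|^2$ by (19). It is $\gtrsim s^2|Pa|^2$ because the box carries a fixed fraction of the mass, with density comparable to the uniform one. Replacing $y$ by the corner of its cell changes $a\cdot y$ by $O(|a|)$. Thus $I+\Omega\asymp I+s^2P$, and Theorem 3(iii) applies. ∎

For $d=1$ this recovers the rate $m^{-1/(4H+2)}$ of [9], [10]. Table I gives the case $d=2$.

**Table I.** Effective sample size of a noisy $m\times m$ image. Each $H_i$ has optimal rate $M^{-1/2}$.

| Parameters | Order of $M$ |
|---|---|
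| $1/2\le H_1<H_2$ | $m^{2/(2H_1+1)}$ |
| $H_1<1/2$ and $H_1<H_2$ | $m^{1+(1-2H_1)/(2H_2+1)}$ |
| $H_1=H_2$ | $m^{2/(2H_1+1)}\log m$ |

*c) Discussion.* In the first row, the rougher direction determines the rate for both parameters. In the second, the grid resolves that direction completely and the other parameter enters the exponent. In the third, the difference $H_1-H_2$ has optimal rate $M^{-1/2}/\log m$. So when the two parameters coincide, their difference is estimated more accurately than either of them.

The scoring steps do not require inverting a full $n\times n$ matrix. The tensor product of the one-dimensional eigenbases diagonalizes $\Gamma$, and in that basis $\partial\Gamma/\partial H_i$ has at most $nn_i$ nonzero entries. Each step therefore needs $d$ one-dimensional eigendecompositions and $O(\sum n_i^3+n\sum n_i)$ further operations.

## V. Conclusions

We have strengthened the asymptotic normality theorem of [1] to an efficient, quantitative result for sampled and noisy sheets. A single quantity, the size $M$ of a hyperbolic cross, determines whether uniformly consistent estimation is possible and gives the optimal rate for every Hurst parameter. It also bounds the bias and the coverage error of confidence ellipsoids.

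The constants $C$ and $M_0$ have not been computed, and we make no claim about small samples. The proofs assume Gaussian white noise.
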